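# The Worst Case of Depth: Margin Bounds from Polygons to Neural Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow on the deep unconstrained feature model (UFM) converges to KKT points of a non-convex max-margin problem. Garrod, Keating and Thrampoulidis showed that deep neural collapse (DNC) is only a local optimum of this problem, and suggested that its competitors are softmax codes. We ask how bad the outcome of training can be. With $K$ classes, at every depth $L\ge2$ and every rank from $2$ to $K/2$, we construct a local optimum that attracts an open set of initializations and has normalized margin $O(K^{-3})$. From rank three on, this is worse than the softmax code by a factor of order at least $K$. We prove a matching lower bound for all KKT points with positive semi-definite logits, and find the order of their worst objective value at every depth. It changes at $L=5$. For $L\ge6$ and large $K$, we show that DNC is the unique worst local optimum with positive semi-definite, equal-norm logits. This is false for $L\le4$. Finally, we give a polynomial guarantee for every KKT point, with no structural assumption.

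## 1 Introduction

Classifiers trained past zero error tend to arrange their class means as a regular simplex, a phenomenon called neural collapse (Papyan et al., 2020). In the shallow UFM, the simplex is the only stable solution of the max-margin problem that governs late training (Ji et al., 2022).

Garrod, Keating and Thrampoulidis (2026), henceforth GKT, showed that depth changes this. DNC remains locally optimal, but low-rank structures achieve a larger margin. Among positive semi-definite (PSD) logit matrices with equal-norm features, the best structure as $L\to\infty$ is the regular polygon, which is the two-dimensional softmax code. From experiments, GKT suggest that the stable solutions of rank $r$ are more generally the $r$-dimensional softmax codes.

Gradient flow is only guaranteed to reach some KKT point, so its guaranteed margin is set by the worst such point. *How small can the margin of a trained deep UFM be? Must a stable solution resemble a softmax code, and where does DNC rank among its competitors?*

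### 1.1 Contributions

**Stable solutions can be far from softmax codes.** The regular polygon is a strict local optimum at every depth $L\ge2$, against all perturbations of the logits. Adding classes in new directions gives attracting solutions of higher rank whose normalized margin is still $O(K^{-3})$ (Theorem 3.1).

**A matching lower bound.** Every KKT point with PSD logits satisfies $\sum_j j^2\sigma_j\le 2K^3$, where $\sigma_j$ are the logit singular values. This gives the exact order of the worst objective value in this class at every depth (Theorem 4.1). A weaker polynomial bound holds for all KKT points (Theorem 4.2).

**From depth six, DNC comes last.** In the class of logit matrices used by GKT, and for large $K$, every other local optimum beats DNC once $L\ge6$ (Theorem 5.1). Within that class, this is the strongest possible form of their suboptimality theorem.

### 1.2 Related Work

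Súkeník et al. (2024) and Garrod and Keating (2024) constructed low-rank solutions that beat DNC in regularized deep UFMs. GKT treated the unregularized model and proved the local optimality of DNC. These works exhibit good solutions and do not bound bad ones. Softmax codes are due to Jiang et al. (2023), and Alcala et al. (2026) classified them in the orthoplex regime. Our link to gradient flow is the theorem of Lyu and Li (2020). Vardi et al. (2022) showed in other architectures that its KKT points need not be even locally optimal.

Several ideas come from geometry. Stable but very sparse disk packings (Kahle, 2012) are an analogue of our example, and Cohn et al. (2011) study the local optimality of spherical codes. Our count of tight constraints is the argument behind Voronoi's (1908) perfect forms and Pataki's (1998) rank bound. Lemma B.3 is a variant of the tree eigenvalue bounds of Friedman (1996).

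## 2 Background

**The deep UFM.** There are $K$ classes with $n$ samples each. The parameters $\theta=(W_L,\dots,W_1,H_1)$ have width $d\ge K$, and the logits $z_{ic}\in\mathbb R^K$ are the columns of $W_L\cdots W_1H_1$. Throughout, $L\ge2$. Training is gradient flow on the cross-entropy loss $\mathcal L$. Once $\mathcal L<\log2$, every limit point of $\theta/\|\theta\|$ is the direction of a KKT point of

$$
\min_\theta\ \|\theta\|^2\quad\text{s.t.}\quad (z_{ic})_c-(z_{ic})_b\ge1\quad\text{for all } i \text{ and } b\ne c. \tag{1}
$$

**Reduction to logits.** At a KKT point the logits equal $Z\otimes1_n^T$ for a $K\times K$ matrix $Z$, which we call its logit matrix. The objective is then $(L+1)n^{1/(L+1)}F(Z)$, where

$$
F(Z)=\sum_j\sigma_j^{\,p},\qquad p=\frac2{L+1},
$$

and $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $Z$ (Lemma B.1). We call $Z$ *feasible* if $Z_{cc}-Z_{bc}\ge1$ for all $b\neq c$. DNC is $Z=S:=I-\frac1K11^T$, for which $F(S)=K-1$.

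**Two margins.** The *parameter margin* $\Gamma(\theta)$ is the smallest logit gap divided by $\|\theta\|^{L+1}$. The *normalized margin* $\gamma(Z)$ is the smallest gap divided by $\|Z\|_F$. GKT use the latter to compare solutions with softmax codes. At a KKT point,

$$
\frac{\Gamma}{\Gamma_{\rm DNC}}=\Big(\frac{K-1}{F(Z)}\Big)^{(L+1)/2},\qquad \gamma(Z)=\frac1{\|Z\|_F}. \tag{2}
$$

The logits of an $r$-dimensional *softmax code* are $\langle w_b,h_c\rangle$, where the unit vectors $w_c,h_c\in\mathbb R^r$ maximize the smallest gap.

**Definition 2.1.** A logit matrix is *spherical* if it is symmetric PSD with constant diagonal.

This is the class in Theorem 3.2 of GKT. It contains DNC, the polygon, and every limit of their Hadamard-initialized dynamics.

## 3 Stable Solutions Need Not Be Softmax Codes

The logit matrix of the regular $m$-gon, scaled to have smallest gap one, is

$$
(P_m)_{bc}=\frac{\cos(2\pi(b-c)/m)}{1-\cos(2\pi/m)}.
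$$

It has two nonzero singular values, both equal to $m/(4\sin^2(\pi/m))\ge m^3/(4\pi^2)$.

**Theorem 3.1.** *Let $L\ge2$ and $2\le r\le K-3$, and put $m=K-r+2$. Consider the rank-$r$ matrix*
$$Z^\star=S\begin{pmatrix}P_m&0\\0&I_{r-2}\end{pmatrix}.$$

1. *$Z^\star$ is a strict local minimizer of $F$ among all feasible matrices, and is the logit matrix of a local optimum of (1).*
2. *From a nonempty open set of initializations, the logits converge in direction to $Z^\star\otimes1_n^T$.*
3. *If $r\le K/2$, then $\gamma(Z^\star)\le32\pi^2K^{-3}$. Every $r$-dimensional softmax code has $\gamma\ge\frac12K^{-1-2/(r-1)}$.*

We prove this in App. A.1. The ratio between the two margins is of order at least $K^{2-2/(r-1)}$. So for $r\ge3$ the proposed correspondence with softmax codes cannot hold for all stable solutions, even up to a constant factor.

At $r=2$ we have $Z^\star=P_K$, and (2) gives $\Gamma/\Gamma_{\rm DNC}\asymp K^{(L-5)/2}$ for fixed $L$. For $L\le4$, the structure that GKT identify as best at infinite depth is therefore a trap, polynomially worse than DNC.

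## 4 How Small Can the Margin Be?

### 4.1 A Sharp Bound and a Transition at Depth Five

**Theorem 4.1.** *Let $Z$ be the logit matrix of a KKT point of (1). If $Z$ is symmetric PSD, then*

$$
\sum_j j^2\sigma_j\le2K^3. \tag{3}
$$

*In particular $\gamma(Z)\ge\frac12K^{-3}$. For $K\ge5$, the largest value of $F$ over these points has the following order, up to absolute constants.*

| Depth | Largest $F$ | Order attained by |
|---|---|---|
| $L=2,3,4$ | $K^{6/(L+1)}$ | the regular polygon |
| $L=5$ | $K(\log K)^{2/3}$ | a cycle of rank $K-1$ |
| $L\ge6$ | $K$ | DNC |

App. A.2 contains the proof. The idea is that tight constraints link the features into chains with steps of length $\sqrt2$, and stationarity centers each connected group at the origin. Such a configuration spreads out no more, up to constants, than a curve of length $K$. This forces $\sigma_j=O((K/j)^3)$. The sum $\sum_j(K/j)^{3p}$ is dominated by its first terms when $3p>1$ and by its bulk when $3p<1$. The boundary $3p=1$ is $L=5$.

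### 4.2 A Guarantee Without Symmetry

When classifiers and features differ, a tight constraint can link distant points, and the chain argument fails. A weaker conclusion survives.

**Theorem 4.2.** *For every $L\ge2$, every KKT point of (1) has $F(Z)\le2K^{22/3}$.*

See App. A.3. By (2), at any fixed depth, every trajectory that reaches $\mathcal L<\log2$ has a limiting margin at least $K^{-O(1)}$ times that of DNC.

## 5 Neural Collapse as the Worst Local Optimum

For $L\ge6$, Theorem 4.1 places the objective of DNC within a constant factor of the worst. For spherical local optima, second-order conditions remove the constant.

**Theorem 5.1.** *There is an absolute constant $K_0$ with the following property. Let $L\ge6$ and $K\ge K_0$, and let a local optimum of (1) have spherical logit matrix $Z$. Then*
$$F(Z)\le K-1,$$
*with equality only for $Z=S$. For $L\in\{2,3,4\}$ this fails for all large $K$.*

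The proof is in App. A.4. By (2), every spherical local optimum other than DNC has a strictly larger parameter margin than DNC. The main step shows that a class which contributes much to $F$ must have many tight constraints, since otherwise it could move and lower the objective. A class with many tight constraints lies close to the mean of its neighbors, which limits its contribution.

## 6 Conclusion

Stable solutions of the deep UFM can have normalized margin of order $K^{-3}$ at every rank from $2$ to $K/2$, and no KKT point with PSD logits does worse. Among spherical local optima with many classes, the polygon is worst up to constants for $L\le4$, and DNC is exactly the worst for $L\ge6$.

**Limitations:** The sharp bounds assume PSD logits, and Theorem 5.1 also assumes equal norms. Without these assumptions we have only Theorem 4.2, whose exponent we do not expect to be sharp. We do not know whether Theorem 5.1 holds at $L=5$, and our $K_0$ is very large. The basins in Theorem 3.1 are open, but we do not estimate their probability under random initialization. Typical runs may well be close to softmax codes, as GKT observe.

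## A Proofs

Write $Z=U\Sigma V^T$ for the compact SVD, with singular vectors $u_j,v_j$. Multipliers $\lambda_{bc}\ge0$ are supported on the pairs with $Z_{cc}-Z_{bc}=1$, and we set

$$
\Lambda=\sum_{b\ne c}\lambda_{bc}(e_c-e_b)e_c^T .
$$

By Lemma B.1, the KKT conditions read

$$
\Lambda V=U\Sigma^{p-1},\qquad \Lambda^TU=V\Sigma^{p-1}. \tag{4}
$$

Since $1^T\Lambda=0$ and $(\Lambda^TZ)_{cc}=\sum_b\lambda_{bc}=\Lambda_{cc}$, they imply

$$
1^TZ=0,\qquad \Lambda_{cc}=\sum_j\sigma_j^pv_j(c)^2,\qquad \sum_{b,c}\lambda_{bc}=F(Z). \tag{5}
$$

### A.1 Proof of Theorem 3.1

**Step 1: reduction to a determinant.** We first show that $P_m$ is a strict local minimizer for $m\ge5$ classes.

It suffices to consider competitors of rank two. Indeed, let $Z$ be feasible and close to $P_m$, with $s=\sigma_3(Z)>0$. Its rank-two truncation divided by $1-2s$ is feasible. The rank-two case then gives
$$F(Z)\ge(1-2s)^pF(P_m)+s^p>F(P_m),$$
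because $p<1$.

In rank two, $F\ge2(\sigma_1\sigma_2)^{p/2}$, with equality at $P_m$. Writing $Z=WH^T$ with $W,H\in\mathbb R^{m\times2}$, it is therefore enough to prove strict local minimality of

$$
J=\tfrac12\log(\sigma_1\sigma_2)=\tfrac14\log\det(W^TW)+\tfrac14\log\det(H^TH).
$$

**Step 2: the Lagrangian.** Put
$$\phi=2\pi/m,\quad \zeta=e^{i\phi},\quad \rho=\cos\phi\in(0,1),\quad R=\frac1{1-\rho},\quad \kappa=R\sin\phi,$$
so that $R-1=\rho R$ and $\kappa^2=2R-1$. Identify $\mathbb R^2$ with $\mathbb C$ and write the rows of $W$ and $H$ as

$$
w_c=\sqrt R\,\zeta^c(1+a_c),\qquad h_c=\sqrt R\,\zeta^c(1+b_c).
$$

Let $\mathbb E$ denote the average over $c$. Every rank-two matrix near $P_m$ has such a factorization with $a,b$ small. Using the $GL_2$ freedom in the factorization, we impose

$$
\mathbb E\,a_c=\mathbb E\,\zeta^{2c}a_c=0. \tag{6}
$$

The active constraints have slacks
$$R\operatorname{Re}\big[(1+a_c-\zeta^{\pm1}(1+a_{c\pm1}))\overline{(1+b_c)}\big]-1,$$
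with linear parts

$$
R\operatorname{Re}a_c-(R-1)\operatorname{Re}a_{c\pm1}\pm\kappa\operatorname{Im}a_{c\pm1}+\operatorname{Re}b_c\mp\kappa\operatorname{Im}b_c. \tag{7}
$$

The average slack is $\mathbb E\operatorname{Re}(a+b)+\mathbb E\operatorname{Re}[(\mathcal Aa)\bar b]$, where
$$(\mathcal Aa)_c=R\big(a_c-\tfrac12\zeta a_{c+1}-\tfrac12\zeta^{-1}a_{c-1}\big).$$

Now expand $J$ using $4\det(W^TW)=(\sum|w_c|^2)^2-|\sum w_c^2|^2$. The difference between $J$ and the average slack has no linear term, and its quadratic term is

$$
Q=\tfrac12\mathbb E(|a|^2+|b|^2)-\mathbb E\operatorname{Re}[(\mathcal Aa)\bar b]-(\mathbb E\operatorname{Re}b)^2-|\mathbb E\zeta^{2c}b_c|^2 .
$$

Every active constraint thus has a positive multiplier. By the second-order sufficient condition, it remains to show that $Q$ is positive definite on the subspace where (6) holds and (7) vanishes.

**Step 3: Fourier modes.** The form and the subspace are invariant under cyclic shifts and under $(a_c,b_c)\mapsto(\bar a_{-c},\bar b_{-c})$. So we may treat each frequency $0\le k\le m/2$ and each parity separately. Put
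$$t=k\phi,\quad u=1-\cos t,\quad g=1+(R-1)u,\quad q=\kappa\sin t.$$

For $k=0$, (6) and (7) give $a=b=0$.

For $k=m/2$, write $a_c=(-1)^c(A+iB)$. Then $b_c=(-1)^c(-gA-iB)$ and $\mathcal Aa=ga$, so $Q\ge g^2A^2+gB^2$.

For $0<k<m/2$, let $\psi_c$ be $tc$ or $tc+\pi/2$, and write
$$a_c=A\cos\psi_c+iB\sin\psi_c,\qquad b_c=A'\cos\psi_c+iB'\sin\psi_c.$$
The operator $\mathcal A$ sends $(A,B)$ to $(gA+qB,\ qA+gB)$. The vanishing of (7) becomes

$$
A'=-(gA+qB),\qquad \kappa B'=(R-1)A\sin t+\kappa B\cos t. \tag{8}
$$

Hence
$$
4Q=A^2+B^2+3A'^2+B'^2-2(qA+gB)B'-\mathbf 1_{k=2}\,(A'-B')^2 .
$$

*Case $k=1$.* Here $g=q=1+\rho$ and $B'=\rho(A+B)$, so
$$4Q=A^2+B^2+(3+4\rho+2\rho^2)(A+B)^2.$$

*Case $k=2$.* Condition (6) gives $A=B$, which we scale to $1$. Then $-A'=g+q=(1+2\rho)^2$ and $B'=4\rho^2-1$, so
$$4Q=2+2(1+2\rho)^3(3-2\rho)>0.$$

*Case $k\ge3$.* Put $\alpha=A+A'$, $\beta=A-A'$, $\xi=B+B'$, $\eta=B'-B$ and $T=\tan(t/2)$. Then (8) becomes
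$$\alpha=-\kappa T\xi,\qquad R\alpha=\kappa\eta/T-(R-1)\beta,$$
and
$$
8Q=(1-g)(\alpha^2+\xi^2)-2q\alpha\xi+(1+g)(\beta^2+\eta^2)-2q\beta\eta .
$$
By the first relation, the terms in $\alpha$ and $\xi$ equal $(3R-1)u\xi^2-(R-1)u\alpha^2$. Substituting the second relation gives
$$
\begin{aligned}
8Q={}&(3R-1)u\,\xi^2+\big[2+\rho(1+\rho)u\big]\beta^2\\
&+\big[2+(R-1)u-\rho(1+\rho)(1+\cos t)\big]\eta^2-2(1+\rho)\sin\phi\,\sin t\;\beta\eta .
\end{aligned}
$$
We have $(R-1)u\ge(R-1)(1-\cos2\phi)=2\rho(1+\rho)$, so both brackets are at least $2$. Also $(1+\rho)\sin\phi<2$. Thus $Q$ is positive definite, and $P_m$ is a strict local minimizer.

**Step 4: adding classes.** Let $k=r-2\ge1$ be the number of new classes. Since $(P_m)_{cc}>1$, the matrix $Z^\star$ is feasible. Let $Z$ be feasible and near $Z^\star$. Replacing $Z$ by $SZ$ preserves feasibility and strictly lowers $F$ unless $Z=SZ$. So assume $Z=SZ$.

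Let $E$ consist of the last $k$ columns of $I_K$. The new columns of $Z$ are $S(E-N)$, where $N\ge0$ lists their slacks and vanishes at the nonzero positions of $E$.

Split $1^\perp$ orthogonally as $\mathcal U\oplus\mathcal V$. Here $\mathcal U$ consists of the centered vectors supported on the old classes, and $\mathcal V$ is the column space of $G_0=SE$. With rows split in this way, and columns split into old and new,

$$
Z=\begin{pmatrix}A&X\\Y&G\end{pmatrix}.
$$

The block $A$ is the centered old submatrix, which is feasible for $m$ classes. Moreover $\|X\|\le\|N\|$, $Y\to0$ as $Z\to Z^\star$, and $G_0-G$ is the projection of $N$ onto $\mathcal V$.

The gradient of $F$ at $G_0$ is $pG_0(G_0^TG_0)^{p/2-1}$. With $\omega=m/K<1$, its entries in old rows equal $-p\,\omega^{p/2-1}/K$. Its off-diagonal entries in new rows equal $p(\omega^{p/2}-1)/k$. Both are negative, so for some $c>0$ and all small $N$,
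$$F(G)\ge F(G_0)+c\|N\|.$$

Put $M=XG^{-1}$. Multiply $Z$ on the left by an orthogonal matrix whose top block row is $(I+MM^T)^{-1/2}(I,\,-M)$. The result is block lower triangular, and its diagonal blocks satisfy
$$
\tilde A=(I+MM^T)^{-1/2}(A-MY)=A+o(\|N\|),\qquad \tilde G^T\tilde G=G^TG+X^TX .
$$
Scaling $\tilde A$ by $1+o(\|N\|)$ makes it feasible, so $F(\tilde A)\ge F(P_m)-o(\|N\|)$. Lemma B.4 now gives
$$F(Z)\ge F(\tilde A)+F(\tilde G)\ge F(Z^\star)+\tfrac c2\|N\|.$$

If $F(Z)=F(Z^\star)$, then $N=0$, so $X=0$ and $G=G_0$. Step 3 and the equality case of Lemma B.4 then force $A=P_m$ and $Y=0$. So $Z^\star$ is a strict local minimizer, and Lemma B.2 gives parts 1 and 2.

**Step 5: margins.** If $r\le K/2$, then $\|Z^\star\|_F\ge m^3/(4\pi^2)\ge K^3/(32\pi^2)$.

By monotonicity of surface area for convex bodies, a ball of radius $\delta$ covers at most a fraction $\delta^{r-1}$ of the unit sphere in $\mathbb R^r$. For $\delta=K^{-1/(r-1)}$, a maximal $\delta$-separated set therefore has at least $K$ points. Taking $w_c=h_c$ in this set gives gaps of at least $\delta^2/2$. A softmax code does at least as well, and its logits have Frobenius norm at most $K$. This proves part 3. ∎

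### A.2 Proof of Theorem 4.1

**Structure of the multipliers.** Write $Z_{bc}=\langle x_b,x_c\rangle$ and $z_c=Z_{cc}$. Since $U=V$, (4) gives $\Lambda Z=Z\Lambda=Z^p$. By (5), $(\Lambda Z)_{bb}=\Lambda_{bb}$. As $Z_{bc}=z_c-1$ whenever $\lambda_{bc}>0$, this says

$$
\Lambda_{bb}(z_b-1)=\sum_c\lambda_{bc}(z_c-1).
$$

Let $y_c=\max(z_c-1,0)$. Taking positive parts gives $\Lambda y\le0$ entrywise. Since $1^T\Lambda=0$, it follows that $\Lambda y=0$.

If $\lambda_{bc}>0$, then $z_c-Z_{bc}=1\le z_b-Z_{bc}$, so $z_c\le z_b$. Every term in
$$0=z^T\Lambda y=\sum_{b,c}\lambda_{bc}(z_c-z_b)y_c$$
is therefore zero. So if $z_c>1$ and $\lambda_{bc}>0$, then $z_b=z_c$ and $\|x_b-x_c\|^2=2$.

Join such pairs $b,c$ by an edge, and let $\mathcal C$ be a connected component of the resulting graph on $\{c:z_c>1\}$. The vector $y$ is a positive constant on $\mathcal C$, and $\Lambda1_{\mathcal C}$ is supported on $\mathcal C$. Hence $\Lambda y=0$ gives $\Lambda1_{\mathcal C}=0$. It follows that $Z^p1_{\mathcal C}=0$, that is, $\sum_{c\in\mathcal C}x_c=0$.

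**The upper bound.** Choose a spanning tree in each component, and treat each class with $z_c\le1$ as a one-vertex tree. Let $\Omega$ be the matrix of Lemma B.3 for this forest. In $\operatorname{tr}(\Omega Z)$, each edge contributes $2$, each component mean contributes $0$, and each one-vertex tree contributes at most $1$. So $\operatorname{tr}(\Omega Z)\le2K$.

The trace of a product of PSD matrices is at least the sum of products of their oppositely ordered eigenvalues. Lemma B.3 then gives (3), and so $\|Z\|_F\le\sum_j\sigma_j\le2K^3$.

By Hölder's inequality, for every $J\le K$,

$$
\sum_{j\le J}\sigma_j^p\le(2K^3)^p\Big(\sum_{j\le J}j^{-4/(L-1)}\Big)^{1-p}.
$$

Taking $J=K$ gives the three upper bounds. For $L\ge6$ the inner sum is at most $5J^{1-4/(L-1)}$, so

$$
\sum_{j\le J}\sigma_j^p\le5K(J/K)^{1-3p}\le5K(J/K)^{1/7}. \tag{9}
$$

**Sharpness.** For $L\le4$, use $P_K$ and Theorem 3.1. For $L\ge6$, use $Z=\Lambda=S$.

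For $L=5$, let $D$ be the Laplacian of the $K$-cycle, with negative powers taken on $1^\perp$. Set
$$
Z=\beta D^{-3/2},\qquad \Lambda=\beta^{-2/3}D,\qquad \beta=2K/\operatorname{tr}D^{-1/2}.
$$
Then (4) holds with $p=1/3$. Since $\operatorname{tr}(DZ)=2K$, the gap between adjacent classes is one.

To check feasibility, note that $Z$ is a positive multiple of $\int_0^\infty t^{1/2}(e^{-tD}-\frac1K11^T)\,dt$. The matrix $e^{-tD}$ is a positive combination of powers of $I-D/4$, which is convolution with $(\frac14,\frac12,\frac14)$. This convolution preserves non-increasing functions of cyclic distance. So all other gaps are at least one, and Lemma B.1 gives a KKT point.

Finally, $\operatorname{tr}D^{-1/2}=\sum_{j=1}^{K-1}(2\sin(\pi j/K))^{-1}\asymp K\log K$. Hence
$$F(Z)=(2K)^{1/3}(\operatorname{tr}D^{-1/2})^{2/3}\asymp K(\log K)^{2/3}.\qquad∎$$

### A.3 Proof of Theorem 4.2

Put $z_c=Z_{cc}$ and $w_c=\Sigma^{1/2}U^Te_c$. Then $0<z_c\le\sigma_1$ and $\|w_c\|^2\le\sigma_1$. We find a pair with a large multiplier and bound the distance between its classifiers from both sides.

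**The distance is small.** By (4) and complementary slackness,
$$0\le(\Lambda Z^T)_{bb}=(\Lambda z)_b+\sum_c\lambda_{bc}.$$
Expanding squares and using (4) and (5),

$$
\sum_{b,c}\lambda_{bc}z_c\|w_b-w_c\|^2=-\sum_b\|w_b\|^2(\Lambda z)_b+2\sum_cz_c\sum_j\sigma_j^pu_j(c)v_j(c)\le3\sigma_1F(Z).
$$

Choose $c$ with $v_1(c)^2\ge1/K$. Column $c$ of $Z$ has norm at least $\sigma_1/\sqrt K$, sum zero, and largest entry $z_c$. Hence $z_c\ge\sigma_1/(2K^{3/2})$. By (5), some $b$ has $\lambda_{bc}\ge\sigma_1^p/K^2$. Since $F(Z)\le K\sigma_1^p$, we obtain
$$\|w_b-w_c\|^2\le6K^{9/2}.$$

**The distance controls the multiplier.** Let $\varphi=Z^T(e_c-e_b)$, and let $\chi\in\{\pm1\}^K$ be a sign vector of $\varphi$. Then $\varphi_c=1$ and $\varphi_b\le-1$. All terms of
$$\chi^T\Lambda\varphi=\sum_{i,j}\lambda_{ij}(\chi_j-\chi_i)\varphi_j$$
are nonnegative, so the sum is at least $2\lambda_{bc}$.

On the other hand, $\Lambda\varphi=U\Sigma^p\delta$, where $\delta=U^T(e_c-e_b)$ has $\|\delta\|^2\le2$. Since $3p/2\le1$, we have $\sigma_j^{2p}\le\sigma_1^{p/2}(1+\sigma_j)$. By Cauchy–Schwarz,

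$$
\frac{4\sigma_1^{2p}}{K^4}\le K\sum_j\sigma_j^{2p}\delta_j^2\le K\sigma_1^{p/2}\big(2+\|w_b-w_c\|^2\big)\le8K^{11/2}\sigma_1^{p/2}.
$$

Thus $\sigma_1^p\le2K^{19/3}$, and $F(Z)\le2K^{22/3}$. ∎

### A.4 Proof of Theorem 5.1

For $L\le4$, the polygon $P_K$ is a counterexample. Let $L\ge6$, so that $p\le2/7$.

Write $Z=XX^T$, where $X=U\Sigma^{1/2}\in\mathbb R^{K\times r}$ has rows $x_c$ with $\|x_c\|^2=R$. By (5), $k:=K-r\ge1$. By Lemma B.1, $Z$ locally minimizes $F$ among feasible matrices of rank $r$.

Call $b\ne c$ *neighbors* if $Z_{bc}=R-1$. The slack matrix
$$N=I+(R-1)11^T-Z$$
is symmetric, has entries in $[0,2R-1]$, and vanishes exactly on the diagonal and on neighbors. Its row sums all equal $s=1+K(R-1)$, and $Z=S(I-N)$. We use that $F$ is strictly concave on PSD matrices with a fixed range.

**Case 1: $k=1$.** If $N\ne0$, the matrices $S(I-tN)$ with $t$ near $1$ form a nontrivial segment of feasible PSD matrices of rank $K-1$. Strict concavity contradicts local minimality. So $Z=S$.

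**Case 2: $2\le k\le K/100$.** Suppose a nonzero symmetric $T$ satisfies $x_b^TTx_c=0$ for all neighbors and for $b=c$. Then $X(I+tT)X^T$ is feasible for small $|t|$, which again contradicts strict concavity. So there are at least $r(r+1)/2-K$ unordered pairs of neighbors.

It follows that $N$ has at most $K(K+1)-r(r+1)\le2Kk$ nonzero entries. Some row $c$ therefore has $\Delta\le2k\le K/50$ of them. From $s\le\Delta(2R-1)$ we get $R<1.03$.

We claim that $s<\frac52(k-1)$. Otherwise $s\ge\frac52$, $R>1$, $\Delta\le1.6s$ and $\Delta(R-1)\le s/50$. Let $v$ be the sum of the $x_b$ with $N_{bc}>0$. Then
$$
\langle x_c,v\rangle=\Delta(R-1)-s,\qquad \|v\|^2\le\Delta\big(1+\Delta(R-1)\big).
$$
Cauchy–Schwarz gives $(0.98s)^2\le1.03\cdot1.6s\,(1+s/50)$. This forces $s<2$, a contradiction.

Now use $\sigma^p\le1-p+p\sigma$ and $\operatorname{tr}Z=K-1+s$. Since $(1-p)/p\ge\frac52$,
$$
F(Z)\le K-1-(1-p)(k-1)+ps<K-1 .
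$$

**Case 3: $r<0.99K$.** Put $\tau=1/0.99$, so that $\tau^{p-1}\le0.993$. Let
$$m=\#\{j:\sigma_j>\tau\},\qquad \mathcal B=\{c:(Z^p)_{cc}\ge\tau^{p-1}\}.$$

*Claim: every $c\in\mathcal B$ has at least $m-1$ neighbors.*

We use the second-order necessary condition (Ben-Tal, 1980). Consider a local minimizer of a $C^2$ inequality-constrained problem at which some direction strictly increases all active constraints. For each direction along which the objective and the active constraints are stationary, some KKT multiplier makes the Hessian of the Lagrangian nonnegative in that direction.

Apply this to $F(WH^T)/p$ at $W=H=X$, where scaling increases all active constraints. Every multiplier satisfies (4), and so has $\Lambda_{cc}=(Z^p)_{cc}$.

If the claim fails, there is a unit vector $y$, supported on the first $m$ coordinates, that is orthogonal to $x_c$ and to all its neighbors. Along $W=H=X+te_cy^T$, the active constraints are stationary, and hence so is the objective. On this line,
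$$F=\operatorname{tr}\big(\Sigma+t(x_cy^T+yx_c^T)+t^2yy^T\big)^p.$$
By concavity, the $t^2$ coefficient of the Lagrangian is at most
$$y^T\Sigma^{p-1}y-\Lambda_{cc}<\tau^{p-1}-\Lambda_{cc}\le0.$$
This holds for every multiplier, which proves the claim.

Fix $\epsilon$ by $5\epsilon^{1/7}=10^{-5}$. By (9), the modes $j\le\epsilon K$ contribute at most $10^{-5}K$ to $F$. If $m\le\epsilon K$, then
$$F(Z)\le10^{-5}K+r\tau^p\le0.994K,$$
which is below $K-1$ for large $K$.

Suppose instead that $m>\epsilon K$. For $c\in\mathcal B$, let $\bar x_c$ be the mean of its $D_c\ge m-1$ neighbors. These lie at squared distance $2$ from $x_c$ and at least $2$ from one another. Their variance is therefore at least $1-1/D_c$, and so
$$\|x_c-\bar x_c\|^2\le1+1/D_c.$$

The $|\mathcal B|\times K$ matrix that averages over neighbors has squared Frobenius norm $\sum_c1/D_c=O(1)$. By (3), $\sigma_j\le6/\epsilon^3$ for $j>\epsilon K$. Restricted to these coordinates, the vectors $\bar x_c$ thus have total squared norm $O(1)$. All implied constants here are absolute.

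Put $\pi_j=\sum_{c\in\mathcal B}u_j(c)^2$. The triangle inequality gives the first of the bounds
$$
\sum_{j>\epsilon K}\sigma_j\pi_j\le|\mathcal B|+O(\sqrt K),\qquad \sum_j\pi_j\le\min(r,|\mathcal B|),
$$
and orthonormality gives the second. Split $F(Z)=\sum_c(Z^p)_{cc}$ over $\mathcal B$ and its complement, and use $\sigma^p\le1-p+p\sigma$ once more:

$$
\begin{aligned}
F(Z)&\le0.993(K-|\mathcal B|)+10^{-5}K+(1-p)\min(r,|\mathcal B|)+p|\mathcal B|+O(\sqrt K)\\
&\le K-0.007(K-r)+10^{-5}K+O(\sqrt K).
\end{aligned}
$$

Since $K-r>K/100$, this is below $K-1$ for all $K\ge K_0$. ∎

## B Supporting Lemmas

**Lemma B.1.** *Every KKT point of (1) has logits $Z\otimes1_n^T$ and objective $(L+1)n^{1/(L+1)}F(Z)$, where $Z$ admits multipliers satisfying (4). Conversely, every feasible $Z$ admitting such multipliers comes from a KKT point. At a local optimum of (1), $Z$ locally minimizes $F$ among feasible matrices of the same rank.*

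*Proof.* Given the weights, each feature satisfies the KKT conditions of a strictly convex problem that depends only on its class. So the features of each class coincide. Multiply each weight matrix by $n^{-1/(2L+2)}$ and the class features by $n^{L/(2L+2)}$. This preserves $Z$, divides the objective by $n^{1/(L+1)}$, and reduces the problem to $n=1$.

With $W_0=H_1$, stationarity reads
$$W_l=(W_L\cdots W_{l+1})^T\Lambda\,(W_{l-1}\cdots W_0)^T.$$
It implies $W_{l+1}^TW_{l+1}=W_lW_l^T$. Hence $W_l=O_{l+1}\Sigma^{p/2}O_l^T$, where the $O_l$ have orthonormal columns, $O_0=V$ and $O_{L+1}=U$. For parameters of this form, the objective is $(L+1)F(Z)$ and stationarity is equivalent to (4).

A nearby matrix $Z'$ of the same rank can be written as $U'\Sigma'V'^T$, with $\Sigma'$ positive definite and each factor close to the original. Substituting these factors gives nearby parameters with objective $(L+1)F(Z')$. ∎

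**Lemma B.2.** *A strict local minimizer $Z^\star$ of $F$ among feasible matrices is the logit matrix of a local optimum of (1). From a nonempty open set of initializations, the logits converge in direction to $Z^\star\otimes1_n^T$.*

*Proof.* Let a feasible $K\times Kn$ logit matrix $Y$ have class means $Z$. Then $Z$ is feasible and $YY^T\succeq nZZ^T$, with equality only if $Y=Z\otimes1_n^T$. So $Y^\star=Z^\star\otimes1_n^T$ is also a strict local minimizer.

The least value of $\|\theta\|^2$ among parameters with logits $Y$ is $(L+1)F(Y)$ (Shang et al., 2020). Let $\Theta$ be the compact set of directions of the minimum-norm factorizations of $Y^\star$. Then $\Theta$ is exactly the set of maximizers of $\Gamma$ on some compact neighborhood $\mathcal N$ of $\Theta$ in the unit sphere.

Write the constraints of (1) as $g_e(\theta)\ge0$. Objective values at KKT points are critical values of the polynomial $(\theta,\mu)\mapsto\|\theta\|^2-\sum_e\mu_e^2g_e(\theta)$, so there are finitely many. After shrinking $\mathcal N$, every KKT direction in $\mathcal N$ therefore lies in $\Theta$.

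Lyu and Li (2020, Theorems 4.1 and 4.4, App. G) prove that the smoothed margin
$$\tilde\Gamma=-\log(e^{\mathcal L}-1)/\|\theta\|^{L+1}$$
is non-decreasing along gradient flow once it is positive, and that all limit directions are then KKT directions. We have $\tilde\Gamma\le\Gamma$, and $\tilde\Gamma(t\theta)\to\Gamma(\theta)$ as $t\to\infty$ whenever $\Gamma(\theta)>0$.

Consider the parameters whose direction is interior to $\mathcal N$ and which satisfy $\tilde\Gamma>\max(0,\max_{\partial\mathcal N}\Gamma)$. They form a nonempty open set. From this set, the direction never reaches $\partial\mathcal N$, so all its limit points lie in $\Theta$. ∎

**Lemma B.3.** *For a forest on $K$ vertices, let $\Omega$ be its Laplacian plus $\sum_{\mathcal C}1_{\mathcal C}1_{\mathcal C}^T/|\mathcal C|$, where the sum runs over its trees. The $j$-th smallest eigenvalue of $\Omega$ is at least $(j/K)^2$.*

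*Proof.* Let $\ell=\lfloor K/j\rfloor$ and root each tree. Repeatedly mark a lowest vertex whose remaining subtree has more than $\ell$ vertices, and set that subtree aside. This marks at most $K/(\ell+1)<j$ vertices. Deleting the marks from the forest leaves pieces with at most $\ell$ vertices.

Let $g$ vanish on the marks. On a piece adjacent to a mark, Cauchy–Schwarz along paths bounds $\sum g^2$ by $\ell^2$ times the sum of squared differences on the edges meeting that piece. Any other piece is a whole tree. There the same bound applies to $g$ minus its mean, and the projector accounts for the mean.

So $g^T\Omega g\ge\|g\|^2/\ell^2$ on a subspace of codimension less than $j$. The Courant–Fischer theorem completes the proof. ∎

**Lemma B.4.** *For square matrices $A$ and $G$,*
$$F\begin{pmatrix}A&0\\Y&G\end{pmatrix}\ge F(A)+F(G),$$
*with equality only if $Y=0$.*

*Proof.* After multiplying by block-diagonal orthogonal matrices, we may take $A$ and $G$ to be nonnegative and diagonal. Their diagonal entries are then the eigenvalues of the full matrix.

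Let $a_j$ and $b_j$ be the $p/2$ powers of its eigenvalues and singular values, in decreasing order. Weyl's (1949) majorant theorem gives $\sum_{j\le J}a_j\le\sum_{j\le J}b_j$ for all $J$. Summation by parts yields $\sum_j a_j(b_j-a_j)\ge0$, and so
$$\sum_j b_j^2-\sum_j a_j^2\ge\sum_j(b_j-a_j)^2\ge0.$$
Equality forces $a=b$. Comparing Frobenius norms then gives $Y=0$. ∎
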